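# Matrix Recovery from Rank-One Projections without Fresh Samples: An Adaptive Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian rank-one projections of $p\times p$ matrices violate the restricted isometry property (RIP) unless there are order $p^2$ of them. Soltani and Hegde therefore used an isometry property for fixed matrices, and drew fresh samples at every iteration. We ask whether an algorithm that reuses one batch can ever find a violation. We prove that, for bilinear rank-one projections, it cannot: $pr\cdot\mathrm{poly}(T,\log p)$ samples give restricted isometry at $T$ adaptively chosen rank-$r$ matrices, even if each is chosen with exact knowledge of all earlier residuals and full gradients. Symmetric projections reduce to this case by pairing. Hence the run of any first-order method coincides with its run on an operator that does satisfy RIP. In particular, projected gradient descent with exact or approximate projections converges linearly on one batch of $\widetilde O(pr)$ samples, at any condition number. Lower bounds show that a polynomial dependence on $T$ and a logarithmic overhead are unavoidable.

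## 1 Introduction

### 1.1 Setup

Soltani and Hegde [1] study the recovery of a fixed symmetric matrix $L_*\in\mathbb R^{p\times p}$ of rank at most $r$ from observations
$$y_i=x_i^TL_*x_i+e_i,\qquad x_i\sim N(0,I).$$
Their algorithms, EP-ROM and AP-ROM, alternate a bias-corrected gradient step with an exact or approximate rank-$r$ projection. The analysis rests on a property called CU-RIP: the corrected gradient at a *fixed* low-rank $L$ is close to a multiple of $L-L_*$. Iterates are not fixed, so every iteration receives a new batch, a step that [1] regards as necessary.

The obstruction is that the isometry fails at the matrices $x_ix_i^T$. But these matrices do harm only if the algorithm reaches them. This suggests our question:

> Does the isometry survive when the matrices are chosen adaptively, using gradients computed from the same batch?

We remove the bias by pairing samples, as in [2, 3], in place of the trace correction of [1]. Given $2m$ samples, set
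$$a_j=\frac{x_{2j-1}+x_{2j}}{\sqrt2},\qquad b_j=\frac{x_{2j-1}-x_{2j}}{\sqrt2},\qquad \tilde y_j=\frac{y_{2j-1}-y_{2j}}2 .$$
Then $a_j,b_j$ are independent standard Gaussian vectors, and
$$\tilde y_j=a_j^TL_*b_j+\tau\varepsilon_j,\qquad j=1,\dots,m,\tag{1}$$
where $\tau$ is the noise level. This is also the bilinear model of [2, 4, 8, 9], in which $L_*$ need not be symmetric. All our results concern (1).

### 1.2 Our contributions

**Isometry at adaptive queries.** We show that $pr\cdot\mathrm{poly}(T,\log p)$ samples withstand $T$ adaptive rank-$r$ queries (Theorem 6). The rule that selects the queries may be discontinuous and computationally unbounded, and no noise is added to the answers.

**Transfer of RIP guarantees.** The losses and gradients seen by the algorithm are exactly those of some operator satisfying the ordinary RIP (Theorem 5). Existing RIP analyses of first-order methods therefore apply without change.

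**Recovery on one batch.** The paired versions of EP-ROM and AP-ROM need no fresh samples, and the dependence on the rank drops from $r^2$ to $r$ (Corollary 7). EP-ROM converges exactly from $pr\cdot\mathrm{polylog}(p\beta)$ noiseless samples, where $\beta$ is the condition number (Corollary 8).

**The cost of reuse.** Withstanding $T$ queries requires order $pT^2$ samples when $\log p\lesssim T\le\sqrt p$. There is also a range of batch sizes in which EP-ROM contracts with fresh batches and blows up with a reused one (Theorem 9).

*Table 1. Here $\widetilde O$ hides powers of $\log p$ and $\log(1/\epsilon)$, for relative accuracy $\epsilon$.*

| Result | Samples | Fresh batches | Applies to |
|---|---|---|---|
| [4] | $\widetilde O(pr^4\beta^2)$ | Yes | Alternating minimization |
| [1] | $\widetilde O(pr^2)$ | Yes | EP-ROM, AP-ROM |
| [7] | $\widetilde O(pr^4\,\mathrm{poly}(\beta))$ | No | Factored gradient descent, $L_*\succeq0$ |
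| [8] | $O(pr)$ | No | Thresholding with $\ell_1$ loss and enlarged rank |
| [9] | $O(pr\log p)$ | No | Second-order critical points |
| **This paper** | $\widetilde O(pr)$ | No | Any low-rank first-order method with an RIP guarantee and polylogarithmically many steps |

### 1.3 Techniques

The main task is to show that no query correlates strongly with any one matrix $a_ib_i^T$. A leave-one-out argument would compare two runs that differ in sample $i$. Such a comparison needs stability, which even rank truncation lacks without a spectral gap. We instead bound what the answers reveal about sample $i$.

Disclose $b_j$ for half of the other samples, and $a_j$ for the other half. The undisclosed vectors then enter every answer linearly, so they act as exactly Gaussian noise. This noise can be degenerate. A Hilbert–Schmidt estimate shows that the two halves together cover all but $O(T^4)$ directions.

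It follows that the interaction can be simulated, up to a controlled likelihood ratio, from a very noisy copy of $a_ib_i^T$ and $O(T^5)$ exact bilinear measurements of it. We then show that this information is too little to produce a large correlation.

## 2 Related Work

Convex programs recover $L_*$ from $O(pr)$ rank-one projections [2, 3], and the failure of RIP is shown in [2, 4]. Foucart and Subramanian [8] attain $O(pr)$ by thresholding, after replacing residuals by their signs and enlarging the rank. McRae [9] proves that the factored least-squares landscape is benign with $O(pr\log p)$ samples. Thus the sample size needed for recovery was already known. What is new here is a guarantee along the trajectory of an arbitrary least-squares gradient method. It covers singular value projection [5] and its approximate version [6], on which EP-ROM and AP-ROM are modeled.

Sample reuse has usually been analyzed one algorithm at a time, by leave-one-out or virtual sequences [7, 10, 11]. Those bounds are polynomial in the condition number. Our Theorem 9(b) is an adaptive counterpart of the quadratic rank barrier discussed in [11].

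Gaussian conditioning, which we use throughout, underlies the analysis of message passing [12], general first-order methods [13] and tensor power iteration [14]. Those algorithms see matrix–vector products with the data. Here each answer contains an entire $p\times p$ gradient.

Linear sketches can be broken by polynomially many adaptive queries [15], while dense Gaussian sketches withstand a number proportional to their size [16]. The principle that hiding individual samples permits data reuse comes from adaptive data analysis [17]. Using the other samples as the source of noise is the idea behind noiseless privacy [18].

## 3 Main Results

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathcal P_r$ for a best rank-$r$ approximation. The $\varepsilon_j$ are i.i.d., subgaussian, independent of the design, and have mean zero and variance one. Constants $c,C>0$ may change from line to line and depend only on their subgaussian norm. Define
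$$\mathcal B(L)=(a_j^TLb_j)_{j\le m},\qquad \mathcal M=\tfrac1m\mathcal B^*\mathcal B,\qquad F(L)=\tfrac1{2m}|\mathcal B(L)-\tilde y|^2 .$$
Then $\nabla F(L)=\mathcal M(L-L_*)-\frac\tau m\mathcal B^*\varepsilon$.

**Definition 1 (Strategy).** An $(r,T)$-*strategy* is first told $\varepsilon$ and $\mathcal B^*\varepsilon$. For $t=1,\dots,T$ it chooses a matrix $\Delta_t$ of rank at most $r$, and is told $\mathcal B(\Delta_t)$ and $\mathcal M(\Delta_t)$. Each choice is an arbitrary measurable function of earlier answers and independent random coins.

A method that evaluates residuals and gradients at $K$ points $L$ of rank at most $r$ is a $(2r,K)$-strategy, with queries $L-L_*$.

**Definition 2 (Adaptive RIP).** A run satisfies A-RIP$(\delta)$ if
$$|\langle Z,\mathcal M(\Delta)-\Delta\rangle|\le\delta\|Z\|_F\|\Delta\|_F$$
for every $\Delta\in\mathcal L:=\mathrm{span}(\Delta_1,\dots,\Delta_T)$ and every $Z$ of rank at most $rT$.

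**Definition 3 (Head and tail projections [1, 6]).** A head projection returns $\mathcal H(G)=\Pi G$, where $\Pi$ is an orthogonal projector of rank at most $2r$ with $\|\Pi G\|_F\ge0.99\|\mathcal P_{2r}G\|_F$. A tail projection returns a matrix $\mathcal T(G)$ of rank at most $r$ with $\|G-\mathcal T(G)\|_F\le2\|G-\mathcal P_rG\|_F$. Both depend only on $G$ and independent coins.

### 3.2 Algorithms and theoretical results

Both algorithms start at $L_0=0$ and use the same batch at every step:
$$\textbf{EP-ROM:}\quad L_{t+1}=\mathcal P_r\big(L_t-\nabla F(L_t)\big),\qquad\qquad \textbf{AP-ROM:}\quad L_{t+1}=\mathcal T\big(L_t-\mathcal H(\nabla F(L_t))\big).$$
We begin with two deterministic consequences of A-RIP. All proofs are in the appendix.

**Theorem 4 (Linear convergence).** If the first $K$ steps of either algorithm satisfy A-RIP$(1/600)$, then for $t<K$,
$$\|L_{t+1}-L_*\|_F\le\tfrac12\|L_t-L_*\|_F+C\sqrt r\,\tfrac\tau m\|\mathcal B^*\varepsilon\|_2 .$$

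**Theorem 5 (Transfer of RIP guarantees).** Suppose a run satisfies A-RIP$(\delta)$ with $\delta\le1/2$. Then there is a linear operator $\widetilde{\mathcal B}$ such that

1. $\widetilde{\mathcal B}^*\widetilde{\mathcal B}(\Delta)=\mathcal M(\Delta)$ for all $\Delta\in\mathcal L$;
2. $\big||\widetilde{\mathcal B}(Z)|^2-\|Z\|_F^2\big|\le7\delta\|Z\|_F^2$ for **all** $Z$ of rank at most $rT$.

In the noiseless case, a method that uses only loss values and gradients therefore has the same iterates on $\mathcal B/\sqrt m$ and on $\widetilde{\mathcal B}$. Any deterministic RIP guarantee for the method holds for the run.

Our main theorem verifies the hypothesis for every strategy.

**Theorem 6 (Verifying A-RIP).** Fix an $(r,T)$-strategy and $\delta\in(0,1)$, and let $N=T^5+\log m$. If
$$m\ge C\delta^{-2}\,pr\,T^3N^3,\tag{2}$$
then with probability at least $1-m^{-10}$ the run satisfies A-RIP$(\delta)$, and
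$$\max_{j\le m}|a_j^T\Delta b_j|\le C\sqrt T\,N\|\Delta\|_F\qquad\text{for all }\Delta\in\mathcal L.\tag{3}$$

**Corollary 7 (One batch suffices).** If $m\ge CprK^3(K^5+\log m)^3$, then with probability at least $1-2m^{-10}$ either algorithm satisfies
$$\|L_t-L_*\|_F\le2^{-t}\|L_*\|_F+C\tau\sqrt{\frac{r(p+\log m)}m}\qquad\text{for all }t\le K.$$

No assumption is made on the singular values of $L_*$, and its rank may be less than $r$. If the rank is known, the guarantee extends to all iterations.

**Corollary 8 (Exact recovery).** Let $\tau=0$, $\mathrm{rank}(L_*)=r$ and $\beta=\sigma_1(L_*)/\sigma_r(L_*)$. If $m\ge Cpr\log^{18}(\beta m)$, then with probability at least $1-3m^{-10}$, EP-ROM satisfies $\|L_t-L_*\|_F\le2^{-t}\|L_*\|_F$ for every $t\ge0$.

**Scope.** We have not optimized the powers of $T$ and $\log m$. The proof uses bilinearity and does not cover the trace-corrected gradient of [1].

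That correction cannot give an isometry with $\widetilde O(pr)$ samples even for a fixed matrix. Indeed, let $\Delta$ be a coordinate projector of rank $r\le p/4$. Outside its support, each off-diagonal entry of $\frac1m\sum_{i\le m}(x_i^T\Delta x_i)x_ix_i^T$ has variance at least $r^2/m$. An off-diagonal block with $r$ columns and about $p/2$ rows thus has root-mean-square Frobenius norm at least $cr\sqrt{p/m}\,\|\Delta\|_F$. Subtracting a multiple of $I$ leaves this block unchanged.

## 4 Lower bounds

**Theorem 9 (The cost of reuse).** Each statement holds with probability tending to one as $p\to\infty$.

**(a)** Let $p\le m\le p^2$ and $T\ge C(\sqrt{m/p}+\log p)$. Some $(1,T)$-strategy makes a query with $\|\Delta\|_F=1$ and $\langle\Delta,\mathcal M(\Delta)\rangle\ge p^2/(16m)$.

**(b)** Let $m\ge Cp$ and $r\le p/4$. Some $(r,2)$-strategy has $\|\Delta_2\|_2=1$ and $\|\mathcal M(\Delta_2)-\Delta_2\|_2\ge cr\sqrt{p/m}$.

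**(c)** Let $Cp\log p\le m\le cp\log^2p$, $\tau=0$, and $L_*=uu^T$ with $|u|=1$. EP-ROM with $r=2$ on one batch has $\|L_2-L_*\|_2\ge p^{c}$. In contrast, each step taken on a fresh batch of size $m$ halves the error with probability $1-O(1/p)$.

Part (a) shows that (2) must be at least quadratic in $T$. Part (b) concerns the spectral norm, in which CU-RIP is stated. Theorem 6, with $\delta/\sqrt r$ in place of $\delta$, gives $\|\mathcal M(\Delta_t)-\Delta_t\|_2\le\delta\|\Delta_t\|_2$. So for constant $\delta$ and at least two, but polylogarithmically many, queries, the spectral property has threshold $\widetilde\Theta(pr^2)$. The Frobenius property needs only $\widetilde O(pr)$. Part (c) shows that reuse has a real cost for EP-ROM itself.

## 5 Appendix

For a function $f$ of random variables, $\|f\|$ is its $L^2$ norm with the coefficients of $f$ held fixed. We write $P_E$ for the projector onto a subspace $E$, and $P^\perp=I-P$. We use four standard facts.

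**(F1) Hypercontractivity [19].** Let $\phi$ be a polynomial of degree $d\le4$ in standard Gaussians, with values in a Euclidean space. Then $\mathbb E|\phi|^4\le C\|\phi\|^4$, and $\mathbb P(|\phi|>Cu^{d/2}\|\phi\|)\le e^{-u}$ for $u\ge1$. The Hermite expansion also gives $\|\nabla\phi\|\le\sqrt d\,\|\phi\|$.

**(F2) Uniform convergence [20, 21].** A class of sets defined by one polynomial inequality, of degree $d$ in $D$ real parameters, has VC dimension $O(D\log 2d)$. For each $\gamma>0$ there is $c>0$ such that, for any class of VC dimension at most $cm$, all empirical frequencies on $m$ samples are within $\gamma$ of their means with probability $1-2e^{-cm}$.

**(F3) Weighted sums.** For fixed $w\in\mathbb R^m$ and $u\ge p$, we have $\|\mathcal B^*w\|_2\le C(\sqrt u\,|w|+u\|w\|_\infty)$ with probability $1-e^{-u}$. This is Bernstein's inequality on a net of pairs of unit vectors [21].

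**(F4) Gaussian conditioning [12].** Suppose a standard Gaussian vector is measured in adaptively chosen directions. Given the results, its component orthogonal to those directions is standard Gaussian on their orthogonal complement.

**Proof of Theorem 4.** We follow [5, 6]. Let $D=L_t-L_*$, $D'=L_{t+1}-L_*$ and $G=\nabla F(L_t)=D+R$. By A-RIP, $|\langle Z,R\rangle|\le\eta\|Z\|_F$ whenever $\mathrm{rank}(Z)\le2r$, where
$$\eta=\|D\|_F/600+\sqrt{2r}\,\tfrac\tau m\|\mathcal B^*\varepsilon\|_2 .$$
For EP-ROM, optimality of $L_{t+1}$ gives $\|D'+R\|_F\le\|R\|_F$. Thus
$$\|D'\|_F^2\le2|\langle D',R\rangle|,\tag{4}$$
and $\|D'\|_F\le2\eta$.

For AP-ROM, we have $\|\mathcal P_{2r}G\|_F\ge\|D\|_F-\eta$ and $\|\Pi R\|_F\le\eta$. Hence $\|\Pi D\|_F\ge0.99\|D\|_F-2\eta$, and
$$\|D-\Pi G\|_F^2=\|D\|_F^2-\|\Pi D\|_F^2+\|\Pi R\|_F^2\le\big(\|D\|_F/7+14\eta\big)^2 .$$
The tail property gives $\|D'\|_F\le3\|D-\Pi G\|_F$, and $3/7+42/600<1/2$. ∎

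**Proof of Theorem 5.** Define
$$\widetilde{\mathcal B}(Z)=\big(m^{-1/2}P_{\mathcal B(\mathcal L)}\mathcal B(Z),\ Z-P_{\mathcal L}Z\big).$$
The first claim is immediate. Let $\|Z\|_F=1$, $\mathrm{rank}(Z)\le rT$ and $x=\|P_{\mathcal L}Z\|_F$. The first component has norm
$$\sup_{0\ne\Delta\in\mathcal L}\frac{\langle Z,\mathcal M(\Delta)\rangle}{\langle\Delta,\mathcal M(\Delta)\rangle^{1/2}}\in\Big[\frac{(x-\delta)_+}{\sqrt{1+\delta}},\ \frac{x+\delta}{\sqrt{1-\delta}}\Big].$$
Its square is within $7\delta$ of $x^2$. The second component has squared norm $1-x^2$. ∎

**Proof of Corollary 7.** Combine Theorems 4 and 6. To bound the noise term, apply (F3) with $u=p+11\log m$, using $|\varepsilon|\le C\sqrt m$ and $\|\varepsilon\|_\infty\le C\sqrt{\log m}$. ∎

**Proof of Corollary 8.** Write $L_*=U\Sigma V^T$ and $\sigma=\sigma_r(L_*)$. Apply Corollary 7 with $K=\lceil\log_2(\beta m^6)\rceil$, so that $\|L_K-L_*\|_F\le\sigma/m^5$. We show that every later step halves the error.

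Let $\mathcal S=\{UX^T+YV^T\}$ be the tangent space at $L_*$. The vectors $P_{\mathcal S}(a_jb_j^T)$ are isotropic in $\mathcal S$. Each has squared norm at most $Cpr\log^2m$ with probability $1-m^{-12}$, and by (F1) truncating at this level changes the covariance by $O(m^{-6})$. The matrix Bernstein inequality [21] then gives $\|P_{\mathcal S}(\mathcal M-I)P_{\mathcal S}\|_{\rm op}\le1/8$. Also $\|\mathcal M-I\|_{\rm op}\le m^2$ once all $|a_j|^2,|b_j|^2\le m$. These bounds hold together with probability $1-m^{-10}$.

Suppose $\mathrm{rank}(L_*+D)\le r$ and $\|D\|_F\le\sigma/2$. In the singular bases of $L_*$, the Schur complement formula gives $D_{22}=D_{21}(\Sigma+D_{11})^{-1}D_{12}$. Hence $\|P_{\mathcal S}^\perp D\|_F\le2\|D\|_F^2/\sigma$.

Now let $D,D'$ be consecutive errors with $\|D\|_F\le\sigma/m^5$. Inequality (4) first gives $\|D'\|_F\le2\sigma/m^3$. Splitting both errors along $\mathcal S$, it then gives
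$$\|D'\|_F\le2\big(\tfrac18+m^2(4m^{-3}+2m^{-5})\big)\|D\|_F\le\tfrac12\|D\|_F.\qquad∎$$

### 5.1 Supporting lemmas

Assume (2), and put $k=\min(2rT,p)$. Write $\xi=(a,b,\varepsilon)$ for a generic sample and $\xi_j$ for the $j$th sample. To a tuple $\Delta_1,\dots,\Delta_t$ of matrices of rank at most $r$, with $0\le t\le T$, we associate:

- the sum $E$ of their row and column spaces, so that $\dim E\le k$;
- the functions $q_0(\xi)=\varepsilon$ and $q_s(\xi)=a^T\Delta_sb$;
- the space $\mathcal V$ of polynomials $f=\sum_{s=0}^tq_s\cdot a^TA_sb$, with arbitrary $A_s\in\mathbb R^{p\times p}$;
- the projectors $P(b)$ onto $\mathrm{span}_s(\Delta_sb)$ and $Q(a)$ onto $\mathrm{span}_s(\Delta_s^Ta)$.

The gradients reveal $\sum_jf(\xi_j)$ for $f\in\mathcal V$. Given $b_j$, the residuals reveal $P(b_j)a_j$. For fixed disjoint sets $I,J$ of at least $m/3$ indices each, the randomness that remains in $\sum_jf(\xi_j)$ is measured by
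$$\Gamma(f)=\sum_{j\in I}|P(b_j)^\perp\nabla_af(\xi_j)|^2+\sum_{j\in J}|Q(a_j)^\perp\nabla_bf(\xi_j)|^2 .$$

**Lemma 10 (Few directions lack noise).** Each tuple determines a subspace $\mathcal V^\circ\subseteq\mathcal V$ of codimension at most $CT^4$ with the following property. With probability $1-Ce^{-cm}$, simultaneously for all tuples,
$$\Gamma(f)\ge cm\|f\|^2\qquad\text{for all }f\in\mathcal V^\circ .$$

*Proof.* **Step 1: the bound in expectation.** Define an orthogonal projection $\Pi_1$ on $L^2(a,b)$ as follows. For each $b$, it projects $g(\cdot,b)$ onto the polynomials of degree at most two in $P(b)a$. This space has dimension $O(T^2)$. Let $K_b(a,a')$ be its reproducing kernel. Define $\Pi_2$ and $K'_a(b,b')$ in the same way, using $Q(a)b$.

The operator $\Pi_1\Pi_2$ has kernel $K_b(a,a')K'_{a'}(b,b')$. Squaring, and integrating first over $a$ and $b'$, gives
$$\|\Pi_1\Pi_2\|_{\rm HS}^2=\mathbb E\big[K_b(a,a)K'_a(b,b)\big]\le\big(\mathbb EK_b(a,a)^2\ \mathbb EK'_a(b,b)^2\big)^{1/2}\le CT^4.$$
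The last step applies (F1) to an orthonormal basis of each polynomial space.

Thus at most $CT^4$ singular values of $\Pi_1\Pi_2$ exceed $1/2$. If $g$ is orthogonal to the corresponding right singular vectors, then
$$\tfrac12\|g\|\le\|g-\Pi_1\Pi_2g\|\le\|g-\Pi_1g\|+\|g-\Pi_2g\| .$$
If $g$ has degree at most two in each of $a$ and $b$, then $\Pi_1g=\mathbb E[g\mid b,P(b)a]$. The Gaussian Poincaré inequality gives $\|g-\Pi_1g\|^2\le\mathbb E|P(b)^\perp\nabla_ag|^2$, and similarly for $\Pi_2$.

Write $f\in\mathcal V$ as $g_0(a,b)+\varepsilon g_1(a,b)$. Let $\mathcal V^\circ$ consist of those $f$ for which both $g_0$ and $g_1$ satisfy the orthogonality condition. Since $\varepsilon$ has mean zero and variance one,
$$\mathbb E|P(b)^\perp\nabla_af|^2+\mathbb E|Q(a)^\perp\nabla_bf|^2\ge\|f\|^2/8\qquad(f\in\mathcal V^\circ).$$

**Step 2: the empirical bound.** By symmetry, suppose the first expectation is at least $\|f\|^2/16$. The range of $P(b)$ lies in $E$, and $P(b)^\perp\nabla_aq_s=0$. Hence
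$$|P(b)^\perp\nabla_af|^2=\Big|\sum_sq_sP_E^\perp A_sb\Big|^2+|P(b)^\perp w|^2,\qquad w=\sum_sq_sP_EA_sb .$$
One of the two terms has expectation at least $\|f\|^2/32$.

Suppose it is the first. Each coordinate of that vector has the form $h=\sum_sq_s\,c_s^Tb$. By (F1) and the Paley–Zygmund inequality, $\mathbb P(h^2\ge\|h\|^2/2)\ge c$. Write each $\Delta_s$ in factored form. The sets $\{h^2\ge\theta\}$ then have $O(pk)$ parameters and bounded degree. So (F2) gives $\sum_{j\in I}h(\xi_j)^2\ge cm\|h\|^2$ for all such $h$ and all tuples. Summing over coordinates proves the claim.

Suppose it is the second. Since $\mathbb E|P(b)^\perp w|^4\le\mathbb E|\nabla_af|^4\le C\|f\|^4$, Paley–Zygmund gives $\mathbb P(|P(b)^\perp w|^2\ge\|f\|^2/64)\ge c$. The quantity
$$h_\lambda=w^T\Big(I+\lambda\sum_{s=1}^t\Delta_sbb^T\Delta_s^T\Big)^{-1}w$$
decreases to $|P(b)^\perp w|^2$ as $\lambda\to\infty$. Each $P_EA_s$ has rank at most $k$. After clearing the determinant, the sets $\{h_\lambda\ge\theta\}$ therefore have $O(pkT)$ parameters, including $\lambda$, and degree $O(p)$. By (2) and (F2), $\sum_{j\in I}h_\lambda(\xi_j)\ge cm\|f\|^2$ for all $\lambda>0$, uniformly over such $f$ and all tuples. Let $\lambda\to\infty$. ∎

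The next lemma concerns a single sample.

**Lemma 11 (A weak spike and a few exact measurements).** Let $a,b,\Xi$ have independent standard Gaussian entries. Let $Y=ab^T+\nu\Xi$, where $\nu^2=C_1pk$ and $C_1$ is a large constant. An observer sees $Y$ and independent coins, and makes at most $n\ge1$ adaptive exact measurements $a^TMb$.

The observer then outputs a subspace $E$ with $\dim E\le k$, and a vector-valued polynomial $\phi$ in $(P_Ea,P_Eb)$ whose degrees in the two arguments are at most $d_1,d_2\le2$. With probability $1-Ce^{-3n}$,
$$|\phi(a,b)|\le Cn^{(d_1+d_2)/2}\|\phi\| .$$

*Proof.* Let $\mathcal F$ be everything the observer sees. We first construct a standard Gaussian vector $\bar g$, independent of $(\mathcal F,b)$, such that
$$|P_E(a-\bar g)|\le C\sqrt n\quad\text{with probability }1-Ce^{-3n}.\tag{5}$$
If $n\ge p$, any independent $\bar g$ works. So assume $n<p$, and put $W=Y/\nu^2$. With probability $1-Ce^{-3p}$, each of $|a|,|b|,\|\Xi\|_2$ is at most $C\sqrt p$. For large $C_1$, this implies $\|W\|_2\le1/(2\sqrt k)$ and $|b|^2/\nu^2\le1/k$.

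The Gaussian posterior formulas for $a$ given $(Y,b)$, and for $b$ given $(Y,a)$, read
$$a=\alpha Wb+\sqrt\alpha\,g,\qquad b=\alpha'W^Ta+\sqrt{\alpha'}\,g',\tag{6}$$
where $\alpha=\nu^2/(\nu^2+|b|^2)$ and $\alpha'=\nu^2/(\nu^2+|a|^2)$. Here $g$ is standard Gaussian and independent of $(Y,b)$, and $g'$ is standard Gaussian and independent of $(Y,a)$.

Given $Y$, $b$ and the coins, the exact measurements are adaptive linear measurements of $g$. Replace the component of $g$ in the measured directions by an independent Gaussian. By (F4), the result $\bar g$ is standard Gaussian and independent of $(\mathcal F,b)$. The removed and inserted components each have squared norm dominated by a $\chi^2_n$ variable. So $|g-\bar g|\le C\sqrt n$ with probability $1-Ce^{-3n}$. Construct $\bar g'$ from $g'$ in the same way.

Let $W_l=WW^TW\cdots$, with $l$ factors. Substituting (6) into itself repeatedly gives
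$$|P_EWb|\le\sum_{l\ge1}|P_EW_lg_l|,$$
where $g_l=g'$ for odd $l$ and $g_l=g$ for even $l$. The matrix $P_EW_l$ is determined by $\mathcal F$, and $\|P_EW_l\|_F\le\sqrt k\,\|W\|_2^l\le2^{-l}$. Replace $g_l$ by $\bar g'$ or $\bar g$, and apply (F1) with $u=3n+l$. The sum is then at most $\sum_lC2^{-l}\sqrt{n+l}\le C\sqrt n$.

Finally, $1-\sqrt\alpha\le1/k$, and $|P_E\bar g|\le C\sqrt{kn}$ by (F1). Together with (6), these bounds prove (5).

The polynomial $\psi=\phi(\cdot,b)$ is determined by $(\mathcal F,b)$. So (F1) gives $|\nabla^l\psi(\bar g)|\le Cn^{(d_1-l)/2}\|\psi\|$ for $l\le d_1$, with probability $1-Ce^{-3n}$. Taylor expansion at $\bar g$ and (5) yield
$$|\phi(a,b)|\le Cn^{d_1/2}\|\phi(\cdot,b)\| .$$
Now exchange the roles of $a$ and $b$, and apply the same argument to the polynomial $b\mapsto\phi(\cdot,b)$. It is determined by $\mathcal F$ and takes values in a finite-dimensional subspace of $L^2$. This gives $\|\phi(\cdot,b)\|\le Cn^{d_2/2}\|\phi\|$. ∎

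### 5.2 Verification of A-RIP

**Proof of Theorem 6.** Fix an index $i$, and write $(a,b)=(a_i,b_i)$ for the actual sample. Divide the other indices into sets $I,J$ of size at least $m/3$. Let $\omega$ consist of the strategy's coins, all $\varepsilon_j$, the vectors $(b_j)_{j\in I}$ and the vectors $(a_j)_{j\in J}$. The remaining variables form a standard Gaussian vector
$$z=\big((a_j)_{j\in I},(b_j)_{j\in J}\big),$$
which is independent of $(a,b,\omega)$. Put $T'=2T+1$ and $n=\lceil C_2N\rceil$, where $C_2$ is a large constant.

**Step 1: every answer is signal plus Gaussian noise.** Divide the interaction into $T'$ stages. Stage $0$ reveals $\mathcal B^*\varepsilon$. Stage $2t-1$ reveals $w_t=\mathcal B(\Delta_t)$, and stage $2t$ reveals $\mathcal B^*w_t$. At stage $h$ we use the notation of Section 5.1 for the tuple $\Delta_1,\dots,\Delta_t$ with $t=\lceil h/2\rceil$. This tuple is known before the stage begins.

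Each entry of each answer has the form $a^TMb+\langle\zeta,z\rangle$, where $M$ and $\zeta$ are determined by $\omega$ and earlier answers. At stage $2t$ this holds because $w_t$ has already been revealed.

Let $v$ index the linear combinations of the entries at stage $h$. From each, subtract a combination of earlier entries, chosen linearly in $v$, so that its coefficient of $z$ becomes orthogonal to all earlier coefficients. Given the past, the answer is equivalent to the resulting linear functional
$$o_h(v)=a^TM_vb+\langle\zeta_v,z\rangle .$$
By (F4), given $(a,b,\omega)$ and the past, $o_h$ is Gaussian with mean $a^TM_vb$ and variance $|\zeta_v|^2$.

By construction, we also have
$$o_h(v)=\sum_{j=1}^m\Big(f_v(\xi_j)+\sum_{s=1}^t\mu_{v,j,s}\,q_s(\xi_j)\Big).$$
Here $f_v\in\mathcal V$ and the numbers $\mu_{v,j,s}$ are linear in $v$, and are determined by $\omega$ and the past. The term $j=i$ equals $a^TM_vb$.

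For $j\in I$, the block of $\zeta_v$ that multiplies $a_j$ equals $\nabla_af_v(\xi_j)$ modulo the range of $P(b_j)$. The analogous statement holds for $j\in J$. Hence
$$|\zeta_v|^2\ge\Gamma(f_v).\tag{7}$$

Let $\mathcal U_h$ be the space of $v$ such that $f_v\in\mathcal V^\circ$ and $\mu_{v,i,s}=0$ for all $s$. Its codimension is at most $CT^4$. Choose a complement $\mathcal U_h'$ whose vectors $\zeta_v$ are orthogonal to those of $\mathcal U_h$. Any complement can be adjusted in this way by subtracting elements of $\mathcal U_h$. For large $C_2$, we have $\sum_h\dim\mathcal U'_h\le n$.

Put $M'_v=P_E^\perp M_vP_E^\perp$, and let $\nu$ be as in Lemma 11. Call stage $h$ *good* if, for all $v\in\mathcal U_h$,
$$T'\nu^2\|M'_v\|_F^2\le|\zeta_v|^2\qquad\text{and}\qquad\big(a^T(M_v-M'_v)b\big)^2\le\frac n{T'}|\zeta_v|^2 .\tag{8}$$
Goodness is determined by $(a,b,\omega)$ and the answers before stage $h$.

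**Step 2: a simulator.** We define a second law $\widetilde{\mathbb P}$ for the answers, keeping the law of $(a,b,\omega)$. The simulator knows $\omega$ and the matrices $Y_h=ab^T+\nu\sqrt{T'}\,\Xi_h$, where the $\Xi_h$ are independent standard Gaussian matrices. It computes the queries, $M_v$, $\zeta_v$ and the subspaces from its own earlier answers, by the formulas above. It then answers as follows.

- On $\mathcal U_h'$, it measures $a^TM_vb$ exactly on a basis. It adds an independent centered Gaussian functional of variance $|\zeta_v|^2$.
- On $\mathcal U_h$, it returns $\langle M'_v,Y_h\rangle$ plus an independent centered Gaussian functional of variance $|\zeta_v|^2-T'\nu^2\|M'_v\|_F^2$. If this quadratic form is not positive semidefinite, it returns zero.

The average $Y$ of the $Y_h$ is as in Lemma 11, and the differences $Y_h-Y$ are independent of $(a,b,Y)$. The simulator is therefore an observer of the kind allowed in that lemma.

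At a good stage, condition on $(a,b,\omega)$ and the earlier answers. The real and simulated answers are then Gaussian with the same covariance. By (8), their means differ by at most $\sqrt{n/T'}$ standard deviations in every direction. So their likelihood ratio has conditional second moment at most $e^{n/T'}$ under $\widetilde{\mathbb P}$.

Let $\mathcal D$ be any event determined by $(a,b,\omega)$ and the answers before stage $h$. Multiplying the likelihood ratios and applying Cauchy–Schwarz gives
$$\mathbb P(\mathcal D\text{ holds and all stages before }h\text{ are good})\le e^{n/2}\,\widetilde{\mathbb P}(\mathcal D)^{1/2}.\tag{9}$$

**Step 3: the sample is typical in the simulation.** For the tuple $\Delta_1,\dots,\Delta_t$, define the following spaces of polynomials, with $0\le s\le t$ and $u,u'\in E$:
$$\mathcal W_2=\mathrm{span}\{q_s\},\qquad \mathcal W_3=\mathrm{span}\{q_s\,u^Ta\},\qquad \mathcal W_3'=\mathrm{span}\{q_s\,u^Tb\},\qquad \mathcal W_4=\mathrm{span}\{q_s\,(u^Ta)(u'^Tb)\}.$$
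A space with subscript $d$ has dimension at most $2Tk^{d-2}$. Let $\mathcal E_t$ be the event that $|a|^2+|b|^2\le C_3pn$ and
$$g(\xi_i)^2\le C_3Tk^{d-2}n^d\|g\|^2\tag{10}$$
for every $g$ in each of these spaces.

Let $\phi=\phi_0+\varepsilon\phi_1$ list an orthonormal basis of one of the spaces. Then $|g(\xi_i)|\le\|g\|\,|\phi(\xi_i)|$, and $\|\phi_0\|^2+\|\phi_1\|^2$ is the dimension of the space. Apply Lemma 11 to $\phi_0$ with $d_1+d_2=d$, and to $\phi_1$ with $d_1+d_2=d-2$. Also $|\varepsilon_i|\le C\sqrt n$ with probability $1-e^{-3n}$. For a suitable constant $C_3$, we obtain
$$\widetilde{\mathbb P}(\mathcal E_t^c)\le Ce^{-3n}.\tag{11}$$

**Step 4: a typical sample makes the stage good.** Return to the real interaction, and let $\Omega$ be the event of Lemma 10. We claim that on $\Omega\cap\mathcal E_t$, every stage $h$ with $\lceil h/2\rceil=t$ is good.

Let $v\in\mathcal U_h$, so that $a^TM_vb=f_v(\xi_i)$. Let $a^{(l)},b^{(l)}$ be coordinates in an orthonormal basis of $E^\perp$. Splitting each $A_s$ into four blocks gives
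$$f_v=\sum_{l,l'}g_{ll'}\,a^{(l)}b^{(l')}+\sum_lg_l\,b^{(l)}+\sum_lg'_l\,a^{(l)}+g,$$
with $g_{ll'}\in\mathcal W_2$, $g_l\in\mathcal W_3$, $g'_l\in\mathcal W'_3$ and $g\in\mathcal W_4$. These coefficients do not involve the coordinates in $E^\perp$. Their squared norms therefore sum to $\|f_v\|^2$.

The entries of $M'_v$ are $g_{ll'}(\xi_i)$, and the other three terms at $\xi_i$ add up to $a^T(M_v-M'_v)b$. By (10), Cauchy–Schwarz and $k\le p$,
$$\|M'_v\|_F^2\le CTn^2\|f_v\|^2,\qquad\big(a^T(M_v-M'_v)b\big)^2\le CTpkn^4\|f_v\|^2 .$$
On the other hand, (7) and Lemma 10 give $|\zeta_v|^2\ge cm\|f_v\|^2$. Both parts of (8) follow once $m\ge CpkT^2n^3$, which (2) ensures.

**Step 5: the first failure.** The event $\mathcal E_t$ is determined by $(a,b,\omega)$ and the answers before stage $2t-1$. For $t=0$ no answers are involved. Suppose $\Omega$ holds and $t$ is the first index at which $\mathcal E_t$ fails. By Step 4, all those earlier stages are good. By (9) and (11), this has probability at most $Ce^{-n}$.

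Take a union bound over $t$ and $i$. With probability at least $1-Cm(Te^{-n}+e^{-cm})\ge1-m^{-11}$, every sample satisfies (10) for the full tuple. The case $d=2$ is (3), since $\|a^T\Delta b\|=\|\Delta\|_F$.

**Step 6: from bounded residuals to isometry.** Let $B=C\sqrt TN$ be the bound in (3), and let $\chi$ clip a real number to $[-B,B]$. Fix $\Delta,Z$ of rank at most $rT$ and unit Frobenius norm. The variables
$$X_j=\chi(a_j^T\Delta b_j)\,a_j^TZb_j$$
are independent and have subexponential norm at most $CB$. By (F1), enlarging $B$ by a constant if needed, $|\mathbb EX_j-\langle Z,\Delta\rangle|\le Ce^{-cB}\le1/m$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1m\sum_jX_j-\langle Z,\Delta\rangle\Big|>\frac\delta2\Big)\le2e^{-cm\delta^2/B^2}.$$

The pairs $(\Delta,Z)$ have an $m^{-4}$-net of size $\exp(CprT\log m)$ [22, Lemma 3.1]. By (2), the deviation is at most $\delta/2$ on the whole net with probability $1-m^{-11}$.

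With probability $1-2me^{-cm}$, all $|a_j|^2,|b_j|^2\le m$. The deviation is then $2m^2$-Lipschitz in each argument, so it is at most $\delta$ for all pairs. Every $\Delta\in\mathcal L$ has rank at most $rT$, and by (3) the clipping has no effect on it. This proves A-RIP$(\delta)$. ∎

### 5.3 Proof of the lower bounds

**Proof of Theorem 9.** Here $e_l$ denotes a coordinate vector. Unless stated otherwise, all estimates hold with probability tending to one.

**(a)** Let $S$ be the first $n=\lceil C'(\sqrt{m/p}+\log p)\rceil$ coordinates, so that $n\le p/4$ for large $p$. The queries $e_1e_l^T$ and $e_le_1^T$, for $l\le n$, reveal the first row and column of the rank-one matrix $a_{1,S}b_{1,S}^T$. Almost surely they determine it.

Query this matrix, normalized, and let $d$ be the resulting residual vector. Then $d_1\ge n/2$, and the other entries are independent products of two standard normals. Let $a',b'$ be the restrictions of $a_1,b_1$ to $S^c$. The $S^c\times S^c$ block of $\mathcal B^*d$ is $d_1a'b'^T+W$. Since $d$ depends only on coordinates in $S$, (F3) gives
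$$\|W\|_2\le C(\sqrt{pm}+p\log m)\le d_1p/8$$
for large $C'$. Also $|a'||b'|\ge p/2$. The top singular vectors $u,v$ of the block therefore satisfy $(u^Ta')(v^Tb')\ge p/4$. Query $\Delta=uv^T$.

**(b)** Query $\Delta_1=e_1e_1^T$, and let $d=\mathcal B(\Delta_1)$. Let $W$ be $\mathcal M(\Delta_1)$ with its first row and column removed, and let $b'_j$ be $b_j$ without its first coordinate. Given $d$ and the $b_j$, the matrix $W$ has the law of $m^{-1}\Xi\Sigma^{1/2}$, where $\Xi$ is a square Gaussian matrix and $\Sigma=\sum_jd_j^2b'_jb_j'^T$.

A constant fraction of the indices have $|d_j|\ge1$, so $\Sigma\succeq cmI$. Also $\sigma_r(\Xi)\ge c\sqrt p$. Thus $\sigma_r(W)\ge c\sqrt{p/m}$.

Let $\Delta_2=\sum_{l\le r}u_lv_l^T$ be built from the top singular vectors of $W$, padded with zeros. Since $\mathcal M$ is self-adjoint, the $(1,1)$ entry of $\mathcal M(\Delta_2)-\Delta_2$ is
$$\langle\mathcal M(\Delta_1),\Delta_2\rangle=\sum_{l\le r}\sigma_l(W)\ge cr\sqrt{p/m}.$$

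**(c)** By rotation invariance, take $L_*=e_1e_1^T$. Put $d=\mathcal B(L_*)$, $W=\mathcal M(L_*)-L_*$ and $\lambda=p\log m/m$. For a small constant $\gamma$, split $d=d^0+d^1$, where $d^1$ keeps the entries of magnitude above $\gamma\log m$. The exponential tails of a product of two normals give
$$c\log m\le\|d\|_\infty\le C\log m,\qquad|d^1|^2\le m^{1-c\gamma}.$$
For $w\in\{d,d^0\}$, with probability $1-O(1/p)$,
$$\big\|\tfrac1m\mathcal B^*w-L_*\big\|_2\le C\sqrt{p/m}+Cp\|w\|_\infty/m+|d-w|^2/m.\tag{12}$$
To see this, condition on the first coordinates of all the vectors. Fact (F3) bounds the block without the first row and column. The off-diagonal parts of that row and column are Gaussian vectors of norm $O(\sqrt{p/m})$. Chebyshev's inequality bounds the corner entry $|w|^2/m-1$.

Take $w=d$, and use rotation invariance and linearity. For any fixed $D$ of rank at most three, we get $\|\mathcal M(D)-D\|_2\le C(\sqrt{p/m}+\lambda)\|D\|_F$ with probability $1-O(1/p)$. Since $m\ge Cp\log p$, inequality (4) proves the claim about fresh batches.

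For the reused batch, let $j$ maximize $|d_j|$. Test $W$ against $a_j$ and $b_j$, normalized after their first coordinates are set to zero. Sample $j$ contributes at least $c\lambda$ in magnitude. The other samples contribute a centered variable of variance $O(1/m)$. Hence $\|W\|_2\ge c\lambda$.

Choose $\gamma$ small, and then choose the constant in $m\le cp\log^2p$ small. By (12), $W_0=\frac1m\mathcal B^*d^0-L_*$ satisfies $\|W_0\|_2\le\|W\|_2/4$.

Now $L_1=\mathcal P_2(L_*+W)$. Let $D=L_1-L_*$, which has rank at most three. Comparing $L_1$ with the competitor $L_*+\mathcal P_1W$ gives
$$\|D\|_F^2+\|W\|_2^2\le2\langle D,W\rangle\le2\sqrt3\,\|D\|_F\|W\|_2 .$$
So $\|D\|_F\ge\|W\|_2/4$ and $\langle D,W\rangle\ge\|D\|_F\|W\|_2$. It follows that
$$\tfrac12\|D\|_F\|W\|_2\le\langle D,W-W_0\rangle\le|d^1|\,|\mathcal B(D)|/m .$$
Thus $\langle D,\mathcal M(D)\rangle\ge\frac14m^{c\gamma}\|D\|_F^2\|W\|_2^2$, and $\|\mathcal M(D)\|_2\ge cm^{c\gamma}\lambda^3$.

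Finally, $\lambda\ge1/\log p$, $\|L_1\|_2\le2$, and $\|L_2\|_2=\|L_1-\mathcal M(D)\|_2$. Hence $\|L_2-L_*\|_2$ is at least a positive power of $p$. ∎
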